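# Exploratory Grasping with Look-Alike Poses: What Independent Bandits Converge To

Claude

*Autonomous unpublished manuscript*

## Abstract

In Exploratory Grasping, a robot learns to pick up an unknown object through repeated attempts. The BORGES algorithm does so by running one bandit for each stable pose that the camera can tell apart. Its guarantee treats poses with the same overhead image as a single state, although such poses may need different grasps. We ask what BORGES converges to when they do. Under mild toppling, we show that the problem has a hidden monotone structure, so all slowly varying adversarial no-regret learners converge almost surely to the same success rate. Without toppling, they learn the log-optimal mixture of grasps, which can be arbitrarily worse than the best mixture. On objects with no toppling and one good grasp per pose, we prove that unmodified Thompson sampling reaches the same limit. This limit does not depend on how rare the look-alike poses are. UCB1 behaves differently: one look-alike pose can drive its success rate to zero, at rate $O(1/\log T)$. Finally, without toppling, rewarding each success by the number of attempts it took makes BORGES converge to the success rate of the best memoryless policy.

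## 1 Introduction

General-purpose grasping policies can fail persistently on unusual objects. Danielczuk et al. [1] proposed learning such objects online. In their Exploratory Grasping problem, a successful grasp is followed by a release into a random stable pose, while a failed grasp leaves the object in place or topples it. Their algorithm, BORGES, gives each distinguishable pose its own bandit. Under a bound on toppling, they show that any no-regret bandit yields vanishing average regret. They implement it with Thompson sampling and UCB1.

The states in [1] are equivalence classes of poses with the same overhead point cloud, and grasp quality is taken to depend only on the class. However, an overhead camera sees neither the underside of an object nor its center of mass. A cube with an off-center weight is one state in this model, but the grasp that lifts it may depend on which face is down. Such hidden differences do not average out into Bernoulli noise. The object tends to stay in a pose until it is grasped, so each bandit collects its data disproportionately in the poses that it handles badly. We ask what BORGES learns from such data.

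As an example, take two look-alike poses with landing probabilities $1-\eta$ and $\eta$. One grasp works only in the first pose, with probability $0.9$. Another works only in the second, with probability $0.1$. If $\eta=0$, the success rate of BORGES tends to $0.9$. We prove that for every $0<\eta<1$ it tends to exactly $0.09$ with Thompson sampling, and to $0$ with UCB1.

Our contributions are (1) a monotonicity inequality for pose occupancies, which gives a unique equilibrium and global convergence for a class of no-regret learners, with arbitrary grasp qualities and arbitrary look-alike classes, (2) the exact almost-sure limit of Thompson sampling on sparse objects, (3) a pathwise bound on switching by UCB1, which implies its collapse, and (4) a change of reward that recovers the best memoryless success rate when there is no toppling.

## 2 Related Work

BORGES [1] and its successor LEGS [2] both assume that the observed class of poses is a Markov state. Sanders et al. [3] document repeated bin-picking failures caused by properties that a depth camera cannot see, and reduce them with hand-designed policies that remember failures. We study what the existing bandit learners do in this situation.

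Learning without state estimation goes back to Singh et al. [4], who showed that randomized memoryless policies can be much better than deterministic ones. Perkins and Pendrith [5] prove that Q-learning and Sarsa have fixed points under partial observability when exploration is continuous. Bell et al. [6] show that value-based learners can converge only to policies that are optimal against the data they generate, and that they need not converge. In psychology, the same fixed-point condition underlies the matching law [7]. Eberhard et al. [8] obtain convergence by changing Q-learning so that it commits to an action until the observation changes. In contrast, we prove uniqueness and global convergence for unchanged learners, using the fact that a success resets the pose. Our inequality is related to the on-policy positivity used by Tsitsiklis and Van Roy [9], and we apply it as monotonicity is applied in concave games [10].

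Recent work describes the long-run dynamics of Thompson sampling with independent rewards [11], and with a misspecified finite family of models [12]. There, each arm has a fixed reward distribution. Here the reward distributions depend on a hidden state that the sampler itself controls. For Markovian bandits with restless or hidden states, UCB is usually modified to play arms in blocks [13, 14], whereas we analyze UCB1 itself [15]. Our proofs borrow the expected-maximum potential from perturbed-leader analyses [16] and the decreasing "prevailing charge" from Weber [17].

For search with replacement, Press [18] observed that sampling in proportion to the prior is no better than uniform sampling, and that square-root sampling is optimal. We show that Thompson sampling converges to the proportional rule. Policy gradients for the expected number of attempts have been proposed for language models [19], and the reward in Section 6 is a gradient weighting of this kind.

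## 3 Look-Alike Poses: Problem Statement

### 3.1 Exploratory Grasping as a POMDP

The object has a finite set $\Sigma$ of stable poses, partitioned into *views*. In pose $i$ the robot observes only the view $s(i)$. Each view $s$ has a set $\mathcal A_s$ of $K\ge2$ grasps, and grasp $a$ succeeds in pose $i$ with probability $\phi_{ia}$.

At time $t$ the object is in pose $X_t$. The robot picks a grasp $A_t$ and observes the outcome $Y_t\in\{0,1\}$. Initially and after each success, the pose is drawn from the landing distribution $\lambda$. After a failure in pose $i$, the next pose is $j$ with probability $\delta_{ij}$. We write $\lambda_s=\sum_{i\in s}\lambda_i$ and $p_i=\max_a\phi_{ia}$. The model of [1] is the case of one pose per view.

BORGES runs one bandit per view. Each bandit has its own clock and sees only its own attempts.

### 3.2 Assumptions

The first assumption holds throughout. The other conditions apply only where stated.

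**Assumption 3.1. Graspability:** For all poses, $\lambda_i>0$ and $p_i\ge\epsilon>0$.

**Assumption 3.2. Mild Toppling:** Each pose $i$ satisfies at least one of the following:

- (a) $\delta_{ij}\le\frac25\lambda_j$ for all $j\ne i$;
- (b) $1-\delta_{ii}\le\frac12(1-p_i)$.

Condition (a) follows from the bound $\delta_{ij}\le\epsilon\lambda_j$ of [1, Assumption 5.1], applied to poses, whenever $\epsilon\le 2/5$. Condition (b) places no restriction on where the object topples.

**Definition 3.1. Sparse Object:** An object is *sparse* if $\delta=I$, each pose has exactly one grasp with positive success probability, and no two poses of a view share that grasp.

Sparse objects are the look-alike version of the synthetic objects in the sensitivity study of [1].

### 3.3 Learning Objective

We study the success rate $J_T=\frac1T\sum_{t\le T}Y_t$. A *memoryless policy* $x$ assigns a distribution $x_s$ on $\mathcal A_s$ to each view. Its *success profile* and transition matrix are

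$$u_i(x)=\sum_a x_{s(i),a}\phi_{ia},\qquad P^x_{ij}=u_i(x)\lambda_j+(1-u_i(x))\delta_{ij}.$$

Call a profile $u$ *proper* if it does not vanish identically on any nonempty set of poses closed under $\delta$. Then $Q=\operatorname{diag}(1-u)\delta$ has spectral radius below one. The row vector

$$\mu(u)=\lambda(I-Q)^{-1}$$

gives the expected number of attempts in each pose between successes. Since $(I-Q)\mathbf 1=u$, we have $\mu\cdot u=1$. The unique stationary distribution of $P^x$ is proportional to $\mu$, and the policy has success rate $J(x)=1/\sum_i\mu_i$.

If $u$ is improper, we set $J(x)=0$. In this case each success may send the object into a set that it never leaves. Every stationary distribution $\pi$ therefore satisfies $\pi\cdot u=0$, and hence $\pi\delta=\pi$. In both cases $J(x)=\pi\cdot u(x)$.

For a learning algorithm, $x_t$ denotes the memoryless policy formed by the distributions from which the bandits will draw their next grasps.

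## 4 No-Regret Learning with Look-Alike Poses

We first identify the policies at which bandits have no reason to change, and then prove convergence. All proofs are in Appendix A.

### 4.1 Analyzing the Equilibrium

**Definition 4.1. Matching Equilibrium:** A policy $x^*$ is a *matching equilibrium* if some stationary distribution $\pi$ of $P^{x^*}$ satisfies $\pi\cdot u(x)\le\pi\cdot u(x^*)$ for all $x$.

At such a policy, every grasp in use has the highest observed success rate in its view. The views interact through toppling, so there could be many equilibria. The next lemma rules this out.

**Lemma 4.1.** *Under Assumption 3.2, any two distinct proper success profiles satisfy*

$$\big(\mu(u)-\mu(u')\big)\cdot(u-u')<0.$$

In words, a change of policy moves occupancy away from the poses that it improves, even after toppling is taken into account.

Some restriction on toppling is necessary. Consider one view with two poses, $\phi_{ia}=\mathbb 1\{i=a\}$, and $\delta_{12}=\delta_{21}=\kappa$. Always using grasp 1 gives $\mu=(1,\lambda_2/\kappa)$, and symmetrically for grasp 2. If $\frac12<\lambda_1<\kappa$, both pure policies are equilibria and their success rates differ. Letting $\kappa\downarrow\frac12$ shows that $2/5$ cannot be replaced by any constant above $1$.

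### 4.2 Convergence

**Definition 4.2. Steady Learner:** A bandit algorithm that draws arm $A_n$ from $x_n$ is *steady for rewards bounded by $H_n$* if, almost surely,

$$\max_a\sum_{n\le N}(r_{n,a}-r_{n,A_n})\le o(N)\qquad\text{and}\qquad\sum_{n\le N}\|x_{n+1}-x_n\|_1=o(N).$$

This must hold for all reward vectors $r_n\in[0,H_n]^K$ that may depend on the past but not on the current draw. *Steady* alone means $H_n=1$.

An example is EXP3 [20] with decreasing step sizes. Let $\hat r_{n,a}=r_{n,a}\mathbb 1\{A_n=a\}/x_{n,a}$. Let $v_n$ be the distribution with $v_{n,a}\propto\exp(n^{-1/2}\sum_{l<n}\hat r_{l,a})$, and set $x_{n,a}=(1-n^{-1/5})v_{n,a}+n^{-1/5}/K$.

**Lemma 4.2.** *This version of EXP3 is steady for rewards bounded by $H_n=\lceil\log(n+1)\rceil$.*

**Theorem 4.1.** *Under Assumption 3.2, matching equilibria exist, and all have the same profile $u^*$ and success rate $J^*$. If every view has at most $m$ poses, then $J^*\ge\epsilon/m$. If BORGES uses a steady learner in each view, then almost surely*

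$$\frac1T\sum_{t\le T}\|u(x_t)-u^*\|_1\to0\qquad\text{and}\qquad J_T\to J^*.$$

Different views may use different learners. Without toppling, the limit is explicit.

**Corollary 4.1.** *If $\delta=I$, the matching equilibria maximize $\sum_i\lambda_i\log u_i(x)$, while the best memoryless policies minimize $\sum_i\lambda_i/u_i(x)$. If, in addition, each grasp can succeed in at most one pose, then*

$$J^*=\Big(\sum_s\lambda_s\sum_{i\in s}\frac1{p_i}\Big)^{-1},\qquad \max_xJ(x)=\Big(\sum_s\Big(\sum_{i\in s}\sqrt{\lambda_i/p_i}\Big)^2\Big)^{-1}.\tag{1}$$

With all poses observed, pose $i$ would cost $\lambda_i/p_i$ attempts per release. At the equilibrium in (1) it costs $\lambda_{s(i)}/p_i$, as though it occurred on every release into its view. The reason is that a rarer pose has its grasp tried proportionally less often. Formula (1) shows that the bound $\epsilon/m$ is attained. It also shows that $J^*/\max_xJ(x)$ can be arbitrarily small: take $p=(1,\epsilon)$ and $\lambda=(1-\epsilon,\epsilon)$.

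## 5 BORGES with Thompson Sampling and UCB1

The two bandits used in [1] are designed for independent rewards and lack the adversarial guarantee that Theorem 4.1 requires. They need separate arguments, and their limits differ.

### 5.1 Thompson Sampling

Thompson sampling keeps a Beta posterior for each grasp, samples independently from all of them, and plays the grasp with the largest sample. We allow arbitrary Beta priors, which covers the uniform and Dex-Net priors of [1].

**Theorem 5.1.** *On every sparse object, BORGES with Thompson sampling satisfies*

$$J_T\to\Big(\sum_s\lambda_s\sum_{i\in s}\frac1{p_i}\Big)^{-1}\qquad\text{almost surely.}$$

An urn argument shows that the grasp for pose $i$ receives a fraction $\lambda_i/\lambda_s$ of the attempts in its view. This does not determine the success rate, because the same fractions can arise from long runs of a single grasp. The main step is to exclude such runs. We do so with the posterior expected regret on a logarithmic scale, whose increments can be computed exactly.

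### 5.2 UCB1

After trying each arm once, UCB1 plays at its $t$-th round an arm that maximizes

$$B_a(t)=\frac{S_a}{N_a}+\sqrt{\frac{2\log t}{N_a}}.$$

Here $N_a$ and $S_a$ count the earlier plays and successes of arm $a$, and ties are broken arbitrarily. Let $L_t$ be the second-largest index, and let $\tilde L_t=L_t/\sqrt{\log t}$. Call round $r$ a *failed switch* if $A_r\ne A_{r-1}$ and $Y_r=0$.

**Lemma 5.1.** *For every sequence of binary outcomes, $\tilde L_t$ is nonincreasing, and for $K<t_1\le t_2$,*

$$\sum_{t_1<r<t_2}\frac{\mathbb 1\{r\text{ is a failed switch}\}}{r}\le4(K-1)\log\frac{2\tilde L_{t_1}}{\tilde L_{t_2}}.$$

UCB1 can therefore switch frequently only while its indices fall. Look-alike poses force it to keep switching.

**Theorem 5.2.** *Suppose a view $s$ has $p_i<1$ for all $i\in s$. Suppose also that for each grasp $a\in\mathcal A_s$, some pose $i(a)\in s$ has $\phi_{i(a),a}=0$ and $\delta_{i(a),i(a)}=1$. If this view runs UCB1, then, whatever the other views do,*

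$$J_T=O(1/\log T)\qquad\text{almost surely.}$$

This applies to every sparse object that has a view with at least two poses and no perfectly reliable grasp.

## 6 Streak-Weighted BORGES

Without toppling, a bandit responds to the occupancies $\lambda_i/u_i$. The gradient of the mean time per success is instead $-\lambda_i/u_i^2$. The missing factor $1/u_i$ is the mean number of attempts per success in pose $i$, and the robot can count attempts without identifying the pose.

Let $w_t$ be the number of attempts since the last release, including attempt $t$. In *streak-weighted BORGES*, a bandit in its $n$-th round receives the reward $Y_t\min(w_t,H_n)$, where $H_n=\lceil\log(n+1)\rceil$.

**Theorem 6.1.** *Let $\delta=I$, with arbitrary views and grasp qualities. If each bandit is steady for rewards bounded by $H_n$, then streak-weighted BORGES satisfies $J_T\to\max_xJ(x)$ almost surely.*

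The algorithm does not need to know which views contain several poses. For the example of Section 1, with two grasps and $\eta=10^{-3}$, our formulas give the following limits. They are not simulation results.

| Policy | Limiting success rate |
|---|---|
| Best policy with the pose observed | 0.893 |
| Streak-weighted BORGES | 0.751 |
| Uniformly random grasps | 0.446 |
| BORGES with Thompson sampling or EXP3 | 0.090 |
| BORGES with UCB1 | 0 |

## 7 Future Work

We have proved convergence of Thompson sampling only for sparse objects, and whether it reaches $J^*$ throughout the setting of Theorem 4.1 remains open. Theorem 6.1 excludes toppling and competes only with memoryless policies. Our results are also asymptotic. When a look-alike pose is rare, the limits may be approached slowly, so finite-time bounds and physical experiments would be useful.

## A Proofs

Let $\mathcal F_t$ be the history up to and including $X_t$, before $A_t$ is drawn. We often use the martingale strong law: if martingale differences satisfy $|D_t|\le b_t$ with $\sum b_t^2/t^2<\infty$, then $\sum_{t\le T}D_t=o(T)$. Asymptotic statements about random quantities hold almost surely.

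### A.1 Proof of Lemma 4.1

Let $f=u'-u$. Every profile on the segment from $u$ to $u'$ is proper and has $i$-th coordinate at most $p_i$. It suffices to show that $\mu\cdot f$ has negative derivative in the direction $f$ at every point of the segment. Rename that point $u$, and let $q=1-u$.

Put $h=(I-Q)^{-1}f\ne0$ and

$$d_i=\sum_j\delta_{ij}(h_j-h_i),\qquad e_i=\sum_j\delta_{ij}(h_j-h_i)^2,\qquad\Lambda=\sum_i\lambda_ih_i^2>0.$$

The derivative of $\mu$ is $-\mu\operatorname{diag}(f)\,\delta(I-Q)^{-1}$. Since $(\delta h)_i=h_i+d_i$ and $f_i=h_i-q_i(h_i+d_i)$, the derivative of $\mu\cdot f$ is $-\mathcal E$, where

$$\mathcal E=\sum_i\mu_i\big[h_i(h_i+d_i)-q_i(h_i+d_i)^2\big].$$

Applying the identity $\mu(I-Q)=\lambda$ to the vector $(h_i^2)_i$ gives

$$\Lambda=\sum_i\mu_i\big[h_i^2-q_i(h_i^2+2h_id_i+e_i)\big].$$

Subtracting this from $2\mathcal E$ yields

$$2\mathcal E=\Lambda+\sum_i\mu_iR_i,\qquad R_i=u_i(h_i^2+2h_id_i)+q_i(e_i-2d_i^2).$$

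Let $\kappa_i=1-\delta_{ii}$. By Cauchy–Schwarz, $d_i^2\le\kappa_ie_i$.

If pose $i$ satisfies (b), then $\kappa_i\le q_i/2$. Using $h_i^2+2h_id_i\ge-d_i^2$, we get

$$R_i\ge q_ie_i-(1+q_i)d_i^2\ge e_i\big(q_i-(1+q_i)\kappa_i\big)\ge0.$$

If pose $i$ satisfies (a), then $\kappa_i\le2/5$, so $e_i-2d_i^2\ge0$. Using $2h_ih_j\ge-\frac12h_i^2-2h_j^2$, we get

$$h_i^2+2h_id_i=(1-2\kappa_i)h_i^2+2\sum_{j\ne i}\delta_{ij}h_ih_j\ge\big(1-\tfrac52\kappa_i\big)h_i^2-\tfrac45\Lambda\ge-\tfrac45\Lambda.$$

In both cases $R_i\ge-\frac45u_i\Lambda$. Since $\mu\cdot u=1$, we conclude that $2\mathcal E\ge\Lambda/5>0$. ∎

### A.2 Proof of Lemma 4.2

The estimates lie in $[0,b_n]$, where $b_n=KH_nn^{1/5}$. Exponential weights with step sizes $\eta_n=n^{-1/2}$ satisfies the standard pathwise bound [21, Section 2.3]

$$\max_a\sum_{n\le N}(\hat r_{n,a}-v_n\cdot\hat r_n)\le O\Big(\frac{\log K}{\eta_N}+\sum_{n\le N}\eta_nb_n^2\Big)=o(N).$$

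Since $\sum b_n^2/n^2<\infty$, the martingale strong law lets us replace $\hat r_n$ by $r_n$ at a cost of $o(N)$. Replacing $v_n$ by $x_n$ costs at most $\sum_{n\le N}n^{-1/5}H_n=o(N)$. Replacing $x_n\cdot r_n$ by $r_{n,A_n}$ costs $o(N)$, again by the strong law.

Finally, each exponent $\eta_n\sum_{l<n}\hat r_{l,a}$ changes in one round by at most $\eta_nb_n+(\eta_n-\eta_{n+1})nb_n\to0$. Hence $\|x_{n+1}-x_n\|_1\to0$. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.1

We use a standard averaging argument (compare [22]).

**Lemma A.1.** *Let $Z_t$ be an adapted process on a finite set with $\Pr(Z_{t+1}=z\mid\mathcal F_t)=M^{x_t}(Z_t,z)$, where $M^x$ is continuous in $x$. Suppose $\sum_{t\le T}\|x_{t+1}-x_t\|_1=o(T)$. Then, almost surely, every weak limit point of the empirical distributions of $(x_t,Z_t)$ has the form $\nu(dx)\pi_x(z)$, with $\pi_x$ stationary for $M^x$ for $\nu$-almost every $x$.*

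*Proof.* For a Lipschitz function $g$ and a state $z$, slow variation and the martingale strong law give

$$\sum_{t\le T}g(x_t)\mathbb 1\{Z_t=z\}=\sum_{t\le T}g(x_t)\mathbb 1\{Z_{t+1}=z\}+o(T)=\sum_{t\le T}g(x_t)M^{x_t}(Z_t,z)+o(T).$$

Apply this to a countable family of Lipschitz functions that is dense in the continuous functions, and pass to the limit. ∎

*Existence.* Map $(\pi,x)$ to the set of pairs $(\pi',x')$ such that $\pi'$ is stationary for $P^x$ and $x'$ maximizes $\pi\cdot u(\cdot)$. This map has nonempty convex values and a closed graph. Kakutani's theorem gives an equilibrium $x^*$ with stationary distribution $\pi^*$.

Compare $x^*$ with the policy that plays, in each view, the best grasp for the pose of largest $\pi^*$-mass. This gives $J(x^*)\ge\epsilon/m$. In particular, $u^*=u(x^*)$ is proper.

*Uniqueness.* We claim that for every $x$ with $u=u(x)\ne u^*$, and every stationary distribution $\pi$ of $P^x$,

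$$\pi\cdot(u^*-u)>0.\tag{2}$$

If $u$ is proper, Lemma 4.1 and the equilibrium condition give

$$\mu(u)\cdot(u^*-u)>\mu(u^*)\cdot(u^*-u)\ge0.$$

If $u$ is improper, then $\pi\cdot u=0$ and the support of $\pi$ is closed under $\delta$. Since $u^*$ is proper, $\pi\cdot u^*>0$. This proves (2), which shows that no such $x$ is an equilibrium.

*Convergence.* Generate the outcomes from independent uniform variables $U_t$, giving grasp $a$ the reward $\mathbb 1\{U_t\le\phi_{X_t,a}\}$. Average the regret inequalities of view $s$ with weights $x^*_s$, and sum over views. Views visited finitely often contribute $O(1)$. The martingale strong law gives

$$\sum_{t\le T}\big(u^*_{X_t}-u_{X_t}(x_t)\big)\le o(T).$$

Apply Lemma A.1 with $Z_t=X_t$. Every limit point satisfies $\int\pi_x\cdot(u^*-u(x))\,\nu(dx)\le0$, so by (2) it is concentrated on $\{x:u(x)=u^*\}$. Along the corresponding subsequence,

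$$J_T=\frac1T\sum_{t\le T}u_{X_t}(x_t)+o(1)\to\int J(x)\,\nu(dx)=J^*.$$

Both limits in the theorem follow by compactness.

*The corollary.* If $\delta=I$, then $\mu_i=\lambda_i/u_i$. The equilibrium condition is then the first-order condition for maximizing the concave function $\sum_i\lambda_i\log u_i(x)$, and $1/J(x)=\sum_i\lambda_i/u_i(x)$.

Suppose each grasp can succeed in at most one pose. Both optima then have the form $u_i=p_iy_i$ with $\sum_{i\in s}y_i=1$. The first is attained at $y_i=\lambda_i/\lambda_s$. By Cauchy–Schwarz, the second is attained at $y_i\propto\sqrt{\lambda_i/p_i}$. Substitution gives (1). ∎

### A.4 Proof of Theorem 5.1

On its own clock, view $s$ is a one-view problem with landing probabilities $\lambda_i/\lambda_s$. It receives a limiting fraction $\lambda_s$ of the releases. It therefore suffices to show that a single view uses $\sum_i1/p_i$ attempts per success in the limit.

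Number its poses $1,\dots,m$, so that grasp $j\le m$ works in pose $j$. Set $\lambda_j=0$ for the remaining grasps. Before attempt $t$, let grasp $j$ have posterior $\theta_j\sim\operatorname{Beta}(\alpha_j,\beta_j)$, and put $n_j=\alpha_j+\beta_j$. Let $k_t$ be the number of earlier successes. Let $t_k$ be the time of the $k$-th success, with $t_0=0$. The pose during $(t_{k-1},t_k]$ is denoted $I_k$, and the $I_k$ are independent with law $\lambda$.

Every $t_k$ is finite. Indeed, suppose the object stays in pose $i$ forever without a success. Then grasp $i$ is played only finitely often. After its last play its posterior is fixed, while the others decrease stochastically, so its selection probability stays bounded below. This contradicts the conditional Borel–Cantelli lemma.

Successes of grasp $j$ are exactly the successes in pose $j$. By Hoeffding's inequality and Borel–Cantelli,

$$\alpha_j=\lambda_jk_t+O(k_t^{2/3})\quad(j\le m),\qquad\alpha_j=O(1)\quad(j>m).\tag{3}$$

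With $\psi$ the digamma function, $\log\theta_j$ has mean $\psi(\alpha_j)-\psi(n_j)$ and variance at most $\psi'(\alpha_j)$. Thus, under the posterior,

$$\mathbb E\big(\log\theta_j-\log(\alpha_j/n_j)\big)^2\to0\qquad(j\le m).\tag{4}$$

**Step 1: $n_j/t\to\lambda_j$ for every grasp.** Fix $\gamma>0$, and consider times at which $n_j\ge(\lambda_j+\gamma)t$. Since $\sum_ln_l=t+O(1)$, some $l\le m$ has $n_l\le\lambda_lt+O(1)$. By (3) and (4), $t\theta_l/k_t\ge1-o(1)$ with posterior probability $1-o(1)$.

Also, $t\theta_j/k_t\le\lambda_j/(\lambda_j+\gamma)+o(1)$ with posterior probability $1-o(1)$. This follows from (3) and (4) if $j\le m$, and from Markov's inequality if $j>m$.

Hence $x_{t,j}\to0$ along these times, so only $o(T)$ plays of $j$ occur at such times up to $T$. Considering the last time at which $n_j<(\lambda_j+\gamma)t$, if there is one, gives $n_j(T)\le(\lambda_j+\gamma)T+o(T)$. Since $\gamma$ is arbitrary and the $\lambda_j$ sum to one, the claim follows.

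This settles the case $m=1$. From now on let $m\ge2$.

**Step 2: $\beta_j\to\infty$ for $j\le m$.** Otherwise $\beta_j$ is eventually constant and $\alpha_j\sim\lambda_jt$. Then $t(1-\theta_j)$ converges in law to a scaled Gamma variable, so $\Pr(\theta_j>1-1/t)$ is bounded below.

Every other $\theta_l$ is stochastically dominated by $\operatorname{Beta}(\alpha_l(1)+t,\beta_l(1))$. So $\Pr(\theta_l<1-1/t)$ is bounded below too, and $\liminf x_{t,j}>0$. Since $X_t\ne j$ infinitely often, grasp $j$ fails infinitely often. This is a contradiction.

**Step 3: the potential.** Using posterior probabilities and expectations, define for $j\le m$

$$z_{t,j}=\Pr\Big(\theta_j=\max_{l\le m}\theta_l\Big),\qquad W_t=\mathbb E\max_{l\le m}\log\theta_l-\sum_{l\le m}\lambda_l\,\mathbb E\log\theta_l.$$

By (3), (4) and Step 1, each $\log\theta_l-\log(k_t/t)$ with $l\le m$ tends to zero in $L^2$. Hence $W_t\to0$.

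We have $z_{t,j}\ge x_{t,j}$ and $\sum_{j\le m}(z_{t,j}-x_{t,j})=\sum_{j>m}x_{t,j}$. Step 1 and the martingale strong law therefore give

$$\sum_{t\le T}\sum_{j\le m}|z_{t,j}-x_{t,j}|=o(T).\tag{5}$$

Let $z^-_{t,j}$ be the value of $z_{t,j}$ after one extra failure is added to grasp $j$. We claim that if $A_t=j\le m$, then

$$W_{t+1}-W_t=\Big(\frac{Y_t}{\alpha_j}-\frac1{n_j}\Big)(z^-_{t,j}-\lambda_j).\tag{6}$$

To see this, let $g$ be Lipschitz and $n=\alpha+\beta$. Integration by parts against the Beta density gives

$$\mathbb E_{\alpha,\beta}\big[(n\theta-\alpha)g(\log\theta)\big]=\mathbb E_{\alpha,\beta}\big[(1-\theta)g'(\log\theta)\big]=\frac\beta n\,\mathbb E_{\alpha,\beta+1}\,g'(\log\theta).$$

A success multiplies the density by $1+(n\theta-\alpha)/\alpha$, and a failure multiplies it by $1-(n\theta-\alpha)/\beta$. Take $g(v)=\max(v,c)-\lambda_jv$, where $c$ is the largest of the other $\log\theta_l$ with $l\le m$. Averaging over $c$ gives (6). If $A_t>m$, then $W_t$ and $z_t$ do not change.

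The likelihood ratio for a failure has variance $\alpha/(\beta(n+1))$. So a failure of grasp $j\le m$ changes its posterior in total variation, and hence each coordinate of $z_t$, by at most

$$\sqrt{\frac{\alpha_j}{\beta_jn_j}}=\frac{\alpha_j}{n_j}\sqrt{\frac1{\alpha_j}+\frac1{\beta_j}}=o(k_t/t).\tag{7}$$

The last equality uses (3) and Steps 1 and 2.

**Step 4: the selection probabilities converge on average.** Since $W_t\to0$,

$$\sum_{t\le T}t(W_{t+1}-W_t)=TW_{T+1}-\sum_{t\le T}W_t=o(T).$$

By (6), the left side equals $G_T-V_T$, where

$$G_T=\sum_{k:\,t_k\le T}\frac{t_k}{\alpha_{I_k}(t_k)}\big(z^-_{t_k,I_k}-\lambda_{I_k}\big),\qquad V_T=\sum_{t\le T:\,A_t\le m}\frac{t}{n_{A_t}(t)}\big(z^-_{t,A_t}-\lambda_{A_t}\big).$$

By Step 1 and (7), the summand of $V_T$ is $z_{t,A_t}/\lambda_{A_t}-1+o(1)$. The martingale strong law and (5) give

$$V_T=\sum_{t\le T}\sum_{j\le m}z_{t,j}\Big(\frac{z_{t,j}}{\lambda_j}-1\Big)+o(T)=\sum_{t\le T}\sum_{j\le m}\frac{(z_{t,j}-\lambda_j)^2}{\lambda_j}+o(T).\tag{8}$$

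We now show that $G_T=o(T)$. The probability vector $\zeta_k=z_{t_{k-1}+1}$ is determined before $I_k$ is drawn. Hence $\xi_k=\zeta_{k,I_k}/\lambda_{I_k}-1$ is a bounded martingale difference sequence. By (3), the $k$-th term of $G_T$ is

$$t_k\Big(\frac{\xi_k}k+O(k^{-4/3})\Big)+O\Big(\frac{t_k}kD_k\Big),\qquad D_k=\big|z^-_{t_k,I_k}-\zeta_{k,I_k}\big|.$$

The series $\sum_k(\xi_k/k+O(k^{-4/3}))$ converges. By Kronecker's lemma with the increasing weights $t_k$, the first parts sum to $o(T)$.

Let $\tau_k=t_k-t_{k-1}$. The difference $D_k$ results from $\tau_k$ failure updates, namely $\tau_k-1$ real ones and the extra one in $z^-$. There are two cases.

- If $t_k\le2t_{k-1}$, then (7) gives $t_kD_k/k=o(\tau_k)$.
- Otherwise $t_k<2\tau_k$, and $D_k\le1$ gives $t_kD_k/k\le2\tau_k/k=o(\tau_k)$.

The second parts therefore also sum to $o(T)$. Thus $G_T=o(T)$, and so $V_T=o(T)$. By (5), (8) and Cauchy–Schwarz,

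$$\sum_{t\le T}|x_{t,j}-\lambda_j|=o(T)\qquad(j\le m).$$

**Step 5: counting successes.** Let $T_i$ be the time spent in pose $i$ up to $T$. The number of successes in that pose is

$$\sum_{t\le T}\mathbb 1\{X_t=i\}\,p_ix_{t,i}+o(T)=p_i\lambda_iT_i+o(T).$$

By (3), it is also $\lambda_ik_T+o(T)$. Hence $T_i=k_T/p_i+o(T)$. Summing over $i$ gives $k_T/T\to(\sum_i1/p_i)^{-1}$. ∎

### A.5 Proof of Lemma 5.1

The normalized index $\tilde B_a(t)=B_a(t)/\sqrt{\log t}$ does not increase in a round in which $a$ is not played. The $K-1$ arms not played in round $t$ have normalized index at most $\tilde L_t$, and this remains true in round $t+1$. Hence $\tilde L_{t+1}\le\tilde L_t$.

Define

$$y_a(t)=\max\Big\{0,\ \log\frac{2\tilde B_a(t)}{\tilde L_{t_2}}\Big\},\qquad\Psi_t=\min_a\sum_{b\ne a}y_b(t)=\sum_{b\ne A_t}y_b(t).$$

Then $\Psi_t$ is nonnegative and nonincreasing, and $\Psi_{t_1}\le(K-1)\log(2\tilde L_{t_1}/\tilde L_{t_2})$.

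Let $r\in(t_1,t_2)$ be a failed switch from arm $a$ to arm $b$. The failure multiplies $\tilde B_b$ by at most $\sqrt{N_b/(N_b+1)}\le e^{-1/(2r)}$. Since $\tilde B_b(r)\ge\tilde L_r\ge\tilde L_{t_2}$, we have $y_b(r)\ge\log2$. So $y_b$ falls by at least $1/(2r)$.

Only $a$ and $b$ are played in rounds $r-1$ and $r$. Therefore

$$\Psi_{r+1}\le\sum_{c\ne a}y_c(r+1)\le\Psi_{r-1}-\frac1{2r}.$$

Sum over the failed switches. Each one-step decrease of $\Psi$ is counted at most twice, so $\sum1/(2r)\le2\Psi_{t_1}$. ∎

### A.6 Proof of Theorem 5.2

We may assume that there are infinitely many successes. A positive limiting fraction of releases land in any given pose $i(a)$, which can be left only through a success in view $s$. The total number of successes is therefore eventually at most a constant times the number in view $s$.

Let $t$ now be the clock of view $s$. Let $S(t)$ and $F(t)$ count its successes and failed switches before round $t$. It suffices to prove $S(t)=O(t/\log t)$. Below, $c$ and $C$ are positive constants that may change from line to line, and all inequalities hold for sufficiently large $t$.

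*Two arms have many successes.* A release into $i(a)$ can end only with a success by a grasp other than $a$. So, for each $a$, a positive fraction of the successes in view $s$ belong to other grasps. At least two grasps therefore have $cS(t)$ successes or more, and

$$L_t\ge cS(t)/t.\tag{9}$$

*Failed switches are frequent.* After a success by grasp $a$, the object lands in $i(a)$ with probability at least $\min_i\lambda_i$. If it does, a switch must occur by the next success. Each switch fails with conditional probability at least $1-\max_{i\in s}p_i>0$. Applying the martingale strong law first to successes and then to switches gives

$$F(t)\ge cS(t).\tag{10}$$

*The second index is small unless successes are frequent.* The most-played arm before round $t$ has at least $(t-1)/K$ plays, so its last play was in a round $r\ge(t-1)/K$. It had the largest index in that round. Hence $L_r\le CS(t)/t+C\sqrt{\log t/t}$. Lemma 5.1 gives $L_t\le L_r\sqrt{\log t/\log r}\le2L_r$. With (10),

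$$L_t\le CF(t)/t+C\sqrt{\log t/t}.\tag{11}$$

Now fix a large $n$. Since $\tilde L$ is nonincreasing, the sets

$$\mathcal T_j=\{t\in[\sqrt n,n]:\ 2^j\tilde L_n\le\tilde L_t<2^{j+1}\tilde L_n\},\qquad j\ge0,$$

are intervals that partition the integers in $[\sqrt n,n]$. For a nonempty $\mathcal T_j=[t_1,t_2]$, exchanging the order of summation and applying Lemma 5.1 gives

$$\sum_{t\in\mathcal T_j}\frac{F(t)}{t^2}\le\sum_{\text{failed switches }r<t_2}\frac1{\max(r,\,t_1-1)}\le2+4(K-1)\log4.$$

Since $\sum_t\sqrt{\log t}\,/t^{3/2}<\infty$, inequality (11) yields $\sum_{t\in\mathcal T_j}L_t/t\le C$.

On $\mathcal T_j$ we have $L_t\ge2^jL_n/\sqrt2$, so $\sum_{t\in\mathcal T_j}1/t\le C2^{-j}/L_n$. Summing over $j$ gives $\log n\le C/L_n$. By (9), $S(n)\le Cn/\log n$. ∎

### A.7 Proof of Theorem 6.1

The function $\sum_i\lambda_i/u_i(x)$ is lower semicontinuous and is finite at the uniform policy. So $J$ has a maximizer $x^\circ$, and its profile $u^\circ$ is positive.

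Let $\hat w_t\le w_t$ be the truncated weight used at time $t$. The sum $\sum_{t\le T}w_tY_t$ equals the time of the last success, so it is at most $T$. As in Appendix A.3, the regret inequalities and the martingale strong law give

$$\sum_{t\le T}\hat w_t\,u^\circ_{X_t}\le\sum_{t\le T}\hat w_tY_t+o(T)\le T+o(T).$$

For each fixed integer $H$, we have $\hat w_t\ge\min(w_t,H)$ for all but finitely many $t$. Therefore

$$\limsup_T\frac1T\sum_{t\le T}\min(w_t,H)\,u^\circ_{X_t}\le1.\tag{12}$$

Take any subsequence along which the empirical distribution of $x_t$ converges, say to $\nu$. By Lemma A.1, $J_T\to\int J\,d\nu$ along it. For each $H$, pass to a further subsequence and apply Lemma A.1 to $Z_t=(X_t,\min(w_t,H))$. The stationary laws of this chain are as follows.

- If $u=u(x)$ is positive, pose $i$ has mass $J(x)\lambda_i/u_i$. Given pose $i$, the second coordinate is a geometric variable of mean $1/u_i$, truncated at $H$.
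- Otherwise no successes occur in stationarity, and the second coordinate equals $H$.

By (12), the second case has $\nu$-mass at most $1/(H\min_iu_i^\circ)$ for every $H$, so it has mass zero. Letting $H\to\infty$ in the first case, monotone convergence gives

$$\int J(x)\sum_i\frac{\lambda_iu_i^\circ}{u_i(x)^2}\,\nu(dx)\le1.$$

Since $u_i^\circ/u_i^2\ge2/u_i-1/u_i^\circ$, the integrand is at least $2-J(x)/J(x^\circ)$. Hence $\int J\,d\nu\ge J(x^\circ)$. The reverse inequality holds because $x^\circ$ is optimal. By compactness, every limit point of $J_T$ equals $J(x^\circ)$. ∎
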